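# Near-Optimal Privacy Amplification in Hybrid Quantum Learning through Local Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid quantum learning models can be protected by a classical differentially private (DP) mechanism, whose guarantee is then amplified by noise in the quantum circuit. Ngo et al. (2026) quantified this effect for a depolarizing channel acting on the whole register. Noise also acts on each qubit separately, and its contribution is harder to account for because encoders and measurements may be entangled. We determine the optimal amplification when global depolarization is combined with arbitrary unital noise on every qubit. It equals the amplification given by classical randomized response, up to multiplying the incoming failure probability by $e/(e-2)<3.79$. This constant is independent of the number of qubits, the noise rates and the privacy parameters, and it cannot be replaced by $1$. We also obtain the exact condition for pure DP, the exact Rényi guarantee of the local noise at every order above one, and the exact exponential rate at which amplification by local depolarizing noise disappears in wide circuits.

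## 1 Introduction

A hybrid quantum model loads classical features into a register of $n$ qubits, processes them on a noisy device, and measures a prediction. The device noise is random and independent of the data, so it can supply part of the randomness that privacy requires.

Differential privacy (Dwork et al., 2006) makes this contribution measurable. Suppose that an $(\varepsilon,\delta)$-DP classical mechanism is followed by an encoder, a depolarizing channel of strength $\eta$ in dimension $d=2^n$, and a measurement. The main theorem of Ngo et al. (2026, Theorem 4.1) states that the result is $(\varepsilon,\delta')$-DP with

$$
\delta'=\Big[(1-\eta)\delta-\frac{\eta(e^\varepsilon-1)}{d}\Big]_+ . \tag{1}
$$

We show below that (1) is optimal if nothing more is known about the circuit. An improvement must therefore use the measurement or the other noise in the device. The main omission is noise on individual qubits, for which (1) gives no credit. When each qubit is depolarized with probability $1-\lambda$, Hirche et al. (2023, Section IV) obtain

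$$
\delta'=\Big[\big(1-(1-\lambda)^n\big)\delta-(e^\varepsilon-1)\Big(\frac{1-\lambda}{2}\Big)^n\Big]_+ . \tag{2}
$$

This bound uses only the event that all qubits are depolarized together. For classical bits one would do much better by composing $n$ randomized responses. That argument conditions on the bits one at a time, which is not possible with entangled states and joint measurements. How much of the classical guarantee survives?

**Contributions.**

**(i) Privacy Guarantee Analysis.** We give three analyses, each valid for arbitrary entangling encoders.

- First (Theorem 1, our main result): For global depolarization combined with any unital noise on each qubit, the classical guarantee survives up to a factor $e/(e-2)$ on the incoming $\delta$. This locates the sharp threshold for amplification (Corollary 2). Some loss is unavoidable (Proposition 3).
- Second (Theorem 4): For pure DP, and for the Rényi guarantee of the local noise, there is no loss.
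- Third (Theorems 5 and 6): For global depolarizing noise with $K$ balanced labels, $K$ replaces $d$ in (1). For local depolarizing noise, the optimal relative reduction of $\delta$ is $(1-\lambda^2)^{n/2}e^{O(\sqrt n)}$. This is exponentially larger than the reduction in (2).

**(ii) Spectral Comparison.** We prove that product inputs maximize a class of spectral functionals of the noisy state, defined by a fourth-order convexity condition (Lemma A.4). The class contains functions that vanish on one side of a threshold. These control both tails of the spectrum with only a multiplicative loss.

## 2 Preliminary

### 2.1 Quantum Information Basics

**States and Measurements.** A state is a positive semidefinite matrix of trace one. A POVM $\{E_k\}$ returns $k$ with probability $\operatorname{Tr}[E_k\rho]$. The positive part of a Hermitian matrix $H$ satisfies $\operatorname{Tr}H_+=\max_{0\le M\le I}\operatorname{Tr}[MH]$. Logarithms are natural.

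**Quantum Channels.** The global depolarizing channel is $f^{(\eta)}_{\rm dep}(\rho)=(1-\eta)\rho+\eta I/d$. A qubit channel is *unital* if it fixes $I$. It then acts on Bloch vectors by a real $3\times3$ matrix, whose largest singular value $\lambda\in[0,1]$ we call its *Bloch factor*. All Pauli channels are unital. In particular, $\rho\mapsto\lambda\rho+(1-\lambda)I/2$ has Bloch factor $\lambda$.

### 2.2 Differential Privacy

Fix a symmetric adjacency relation $x\simeq x'$. The *privacy profile* of a mechanism $A$ is

$$
\delta_A(\varepsilon)=\sup_{x\simeq x'}\ \sup_S\ \big(\Pr[A(x)\in S]-e^\varepsilon\Pr[A(x')\in S]\big),\qquad \varepsilon\ge0 .
$$

The mechanism is $(\varepsilon,\delta)$-DP if $\delta_A(\varepsilon)\le\delta$. The Rényi divergence of order $\alpha>1$ is $R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\sum_z\mu(z)^\alpha\nu(z)^{1-\alpha}$.

**Randomized Response.** Given $\lambda_1,\dots,\lambda_n\in[0,1]$, define for $z\in\{0,1\}^n$

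$$
P(z)=\prod_{j=1}^n\frac{1+(-1)^{z_j}\lambda_j}{2},\qquad 
\bar P(z)=\prod_{j=1}^n\frac{1-(-1)^{z_j}\lambda_j}{2}.
$$

These are the laws of the strings $0^n$ and $1^n$ after independent bit flips. The vector $\bar P$ is a permutation of $P$, and

$$
P(z)\bar P(z)=c^2\quad\text{for all }z,\qquad c=\prod_{j=1}^n\frac{\sqrt{1-\lambda_j^2}}{2}. \tag{3}
$$

## 3 Related Works

**Differential Privacy in Classical Machine Learning.** Randomized response is the extremal mechanism for composition (Kairouz et al., 2015). Balle et al. (2019) bound amplification by a Markov kernel through a hockey-stick divergence of the kernel at an enlarged privacy parameter.

**Differential Privacy in Quantum Settings.** Zhou and Ying (2017) introduced quantum DP, and Hirche et al. (2023) developed it through hockey-stick contraction. Nuradha et al. (2025, Lemma 1) give a quantum version of the bound of Balle et al. This is the upper half of our Lemma A.1. It leaves an optimization over pairs of $n$-qubit states, and our contribution is to estimate that optimum.

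Recent composition results concern product inputs (Alabi and Nuradha, 2026), channels in a high-privacy regime (Bhalerao et al., 2026), or inputs that differ on one register (Guan and Qin, 2026). A hybrid model need not meet any of these conditions.

**Spectra of Noisy States.** King (2002) showed that product inputs maximize the output Schatten norms of a product of unital qubit channels. We use his decomposition into phase-damping channels and his block factorization. Song et al. (2026) prove the corresponding statement for shifted log-determinants. For depolarizing channels they deduce majorization up to an additive error $O(n^{-1/2})$ and conjecture exact majorization. They also treat unital qubit channels. An additive error of this size does not resolve small failure probabilities or the smallest eigenvalues, and we need both. For qubits, Lemma A.4 contains the norm and log-determinant comparisons.

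The idea of using fourth-order convexity comes from Heinävaara's (2026) comparison of free and classical convolution. Kumar and Meka (2026) prove a fourth-order trace inequality for sums of Hermitian matrices. Our Lemma A.2 is a multiplicative counterpart in which one factor has two eigenvalues.

## 4 Hybrid Noise-Added Mechanism

### 4.1 Mechanism Overview

We keep the pipeline of Ngo et al. (2026) and enlarge its noise model. The mechanism is $f_{\rm mea}\circ\mathcal N\circ f_{\rm enc}\circ A$.

**Classical Mechanism** $A$. This is arbitrary. Unless stated otherwise, we fix $\varepsilon\ge0$ and write

$$
\delta=\delta_A(\varepsilon),\qquad \beta=e^\varepsilon-1+\delta .
$$

**Quantum Encoding Function** $f_{\rm enc}$. This is any measurable map from outputs of $A$ to $n$-qubit states.

**Noise Channel** $\mathcal N$. We take

$$
\mathcal N=f^{(\eta)}_{\rm dep}\circ\Phi,\qquad \Phi=\Phi_1\otimes\cdots\otimes\Phi_n,
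$$

where $\eta\in[0,1]$ and $\Phi_j$ is a unital qubit channel with Bloch factor $\lambda_j$. The setting of (1) is $\Phi=\mathrm{id}$.

**Measurement Function** $f_{\rm mea}$. This is any POVM on the whole register.

Let $\delta^\star$ be the least $\delta'$ such that the mechanism is $(\varepsilon,\delta')$-DP for every encoder and every measurement. It is the best conclusion available to a theorem of the form (1).

### 4.2 Differential Privacy Bound

The first analysis estimates $\delta^\star$ in general. The second treats pure and Rényi privacy, and the third specializes to depolarizing noise. Appendix A contains the proofs.

#### 4.2.1 First Analysis — Amplifying the Failure Probability

For $k,s>0$, define the classical quantity

$$
B(k,s)=\sum_{z\in\{0,1\}^n}\Big[k(1-\eta)\delta P(z)-\frac1s\Big((1-\eta)\beta\bar P(z)+\frac{\eta(e^\varepsilon-1)}{d}\Big)\Big]_+ .
$$

The value $B(1,1)$ is the failure probability when the register carries a repeated classical bit. To compare $\delta^\star$ with it, we bound the divergence of two noisy states by the large eigenvalues of one and the small eigenvalues of the other. We then show that product inputs maximize both terms.

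**Theorem 1 (Amplification on Failure Probability).** *For every classical mechanism $A$, every $\varepsilon\ge 0$ and $\eta\in[0,1]$, and all unital qubit channels $\Phi_1,\dots,\Phi_n$,*

$$
B(1,1)\ \le\ \delta^\star\ \le\ B\Big(\frac{e}{e-2},\,1\Big).
$$

*More generally, $\delta^\star\le B(k_p,s_p)$ for every $p>1$, where*

$$
k_p=\frac{p}{p-1-\log p},\qquad s_p=p\log p-p+1 .
$$

*The upper bounds also hold with any $\delta$ for which $A$ is $(\varepsilon,\delta)$-DP.*

The constant multiplies the incoming failure probability with $\beta$ held fixed. It is not a bound on the ratio $\delta^\star/B(1,1)$.

Since $\Phi$ can be absorbed into the encoder, (1) remains valid, and one may use whichever bound is smaller. When $\Phi=\mathrm{id}$, the lower bound $B(1,1)$ equals (1), so (1) is optimal in that case.

For $\lambda_j<1$, let $L=\log(P(z)/\bar P(z))$ with $z\sim P$. This is the privacy loss of randomized response, a sum of $n$ independent two-valued variables.

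**Corollary 2.** *Let $\eta=0$, $\delta>0$ and all $\lambda_j<1$. Then*

$$
\delta^\star\le\frac{e}{e-2}\,\delta\,\Pr\Big[L>\log\frac\beta\delta-\log\frac{e}{e-2}\Big].
$$

*Suppose further that all $\lambda_j$ equal a fixed $\lambda\in(0,1)$, and put $\varepsilon_0=\log\frac{1+\lambda}{1-\lambda}$. If $n\to\infty$ and*

$$
\log(\beta/\delta)=n\lambda\varepsilon_0+r\,\varepsilon_0\sqrt{n(1-\lambda^2)}+o(\sqrt n)
$$

*for a fixed real $r$, then $\delta^\star/\delta\to\Pr[Z>r]$, where $Z$ is standard normal.*

Amplification therefore begins at $\log(\beta/\delta)\approx n\lambda\varepsilon_0$. The bound (2) detects it only at $n\log\frac2{1-\lambda}$. The latter is larger for every $\lambda$, and the ratio is unbounded as $\lambda\to0$.

For example, take $100$ locally depolarized qubits with $\lambda=0.1$, $\varepsilon=1$ and $\delta=10^{-5}$. The bound (2) exceeds $0.9999\,\delta$. Corollary 2 and Hoeffding's inequality give $\delta^\star<4\times10^{-9}$.

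The lower bound in Theorem 1 is not always an equality. The reason is the advantage of entangled inputs for the two-Pauli channel found by Bennett et al. (1997).

**Proposition 3.** *Let $n=2$ and $\eta=\varepsilon=0$, and let both qubits undergo $\rho\mapsto\frac12\rho+\frac14X\rho X+\frac14Z\rho Z$. Then $B(1,1)=\delta/2$, whereas $\delta^\star\ge\sqrt{17}\,\delta/8$.*

#### 4.2.2 Second Analysis — Amplifying the Privacy Loss

Applying the spectral comparison to positive and negative powers gives two exact statements.

**Theorem 4 (Amplification on Privacy Loss).** *Let all $\lambda_j<1$.*

*(a) The mechanism is $(\varepsilon,0)$-DP for every encoder and measurement if and only if*

$$
(1-\eta)\Big(\delta\prod_j(1+\lambda_j)-\beta\prod_j(1-\lambda_j)\Big)\le\eta(e^\varepsilon-1).
$$

*(b) For every $A$ and every $\alpha>1$, the output distributions on any two inputs have Rényi divergence of order $\alpha$ at most $R_\alpha(P\|\bar P)$. For $\eta=0$, equality holds for some $A$, encoder and measurement.*

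Since $P$ and $\bar P$ are products, part (b) says that the single-qubit Rényi budgets add exactly, even with entangled inputs and joint measurements.

#### 4.2.3 Third Analysis — Specializing to Depolarizing Noise

In the original setting, an elementary argument improves (1) once the measurement is fixed.

**Theorem 5 (Global Depolarizing Noise).** *Let $\Phi=\mathrm{id}$, let $A$ be $(\varepsilon,\delta)$-DP, and fix a POVM with $\varphi=\min_k\operatorname{Tr}[E_k]/d$. For every $\varepsilon'\in[0,\varepsilon]$, the mechanism is $(\varepsilon',\delta')$-DP with*

$$
\delta'=\Big[(1-\eta)\theta-\eta(e^{\varepsilon'}-1)\max\{\varphi,1/d\}\Big]_+,\qquad 
\theta=\delta+(1-\delta)\frac{e^\varepsilon-e^{\varepsilon'}}{e^\varepsilon+1}.
$$

*If the POVM consists of at least two nonzero orthogonal projectors, some $(\varepsilon,\delta)$-DP mechanism and encoder attain this value.*

For $\varepsilon'=\varepsilon$ and $K\le d$ labels of equal trace, this replaces $d$ by $K$ in (1). It also sharpens Theorem 4.4 of Ngo et al. (2026). At their value of $\varepsilon'$, their expression has $e^\varepsilon$ where the denominator of $\theta$ has $e^\varepsilon+1$.

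If $\varepsilon$ and $\delta$ are fixed and $n$ grows, local noise provides less and less amplification. Theorem 1 does not resolve the small remainder, but the next theorem determines its exponent.

**Theorem 6 (Local Depolarizing Noise).** *Let $\eta=0$ and $\delta>0$, and let every $\Phi_j$ be $\rho\mapsto\lambda\rho+(1-\lambda)I/2$ with $0<\lambda<1$. Then*

$$
\frac12\Big(\frac{1-\lambda}{4}\Big)^{\sqrt n}(1-\lambda^2)^{n/2}\ \le\ 1-\frac{\delta^\star}{\delta}\ \le\ \sqrt{\frac\beta\delta}\;(1-\lambda^2)^{n/2}.
$$

The correct base is thus $\sqrt{1-\lambda^2}$, compared with $1-\lambda$ in (2).

**Remark.** Theorem 4.9 of Ngo et al. (2026) asserts a reduction of $\delta$ independent of $n$ for dephasing with product equatorial encodings. This cannot hold for large $n$. If dephasing scales coherences by $\lambda\in(0,1)$, the encoder in Lemma A.1 with the states $|\pm\rangle^{\otimes n}$ has failure probability $\sum_z[\delta P(z)-\beta\bar P(z)]_+$. This tends to $\delta$.

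## 5 Conclusion

Independent unital qubit noise amplifies privacy as randomized response does, up to an absolute constant on the incoming failure probability. The pure and Rényi statements hold without that constant.

We have not determined the best constant in Theorem 1. For local depolarizing noise, the majorization conjecture of Song et al. (2026) would make it $1$, while Proposition 3 excludes this for general unital noise. Non-unital noise and independent noise on higher-dimensional sites are not covered.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1 and Supporting Lemmas

We first express $\delta^\star$ in terms of the noise alone. The upper bound in the next lemma is due to Balle et al. (2019) and Nuradha et al. (2025).

**Lemma A.1.** *For any channel $\mathcal N$,*

$$
\delta^\star=\max_{\rho,\sigma}\operatorname{Tr}\big(\delta\,\mathcal N(\rho)-\beta\,\mathcal N(\sigma)\big)_+ .
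$$

*The inequality "$\le$" holds for every $\delta\ge\delta_A(\varepsilon)$, with $\beta=e^\varepsilon-1+\delta$.*

*Proof.* Let $\mu,\nu$ be the laws of $A(x),A(x')$ for $x\simeq x'$, and let $0\le M\le I$ represent an event. Let $h_{\min}$ and $h_{\max}$ be the extreme values of $\operatorname{Tr}[M\mathcal N(\rho)]$ over states. The function $h(y)=\operatorname{Tr}[M\mathcal N(f_{\rm enc}(y))]$ lies between them. Integrating the DP inequality over the level sets of $h-h_{\min}$ gives

$$
\int h\,d\mu-e^\varepsilon\!\int h\,d\nu\le(h_{\max}-h_{\min})\delta-(e^\varepsilon-1)h_{\min}=\delta h_{\max}-\beta h_{\min}.
$$

The right side equals $\operatorname{Tr}[M(\delta\mathcal N(\rho)-\beta\mathcal N(\sigma))]$ for suitable states. This proves "$\le$".

Conversely, by convexity the maximum is attained at pure states $\rho,\sigma$. Choose $x\simeq x'$ and $S$ so that $\delta_0=\mu(S)-e^\varepsilon\nu(S)$ is close to $\delta$. Encode $y\in S$ as $\rho$ and every other $y$ as $\sigma$. The averaged encoded states satisfy

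$$
\rho_x-e^\varepsilon\rho_{x'}=\delta_0\rho-(e^\varepsilon-1+\delta_0)\sigma .
$$

Measure the projector onto the positive part of the image of this operator under $\mathcal N$, and let $\delta_0\to\delta$. ∎

Call $f\in C^2(0,\infty)$ **admissible** if it is convex and the continuous function

$$
w(u)=\frac{d^2}{du^2}f(e^u)
$$

satisfies $w''\ge w$ in the sense of distributions. Admissibility is preserved by nonnegative linear combinations and by dilations of the argument. The following functions are admissible.

- The powers $x^m$ with $|m|\ge1$, for which $w=m^2e^{mu}$.
- The function $-\log x$, for which $w=0$.
- The functions $-\log(t+x)$ with $t>0$, for which $w''-w=\frac38\operatorname{sech}^4\frac{u-\log t}{2}$.
- The functions $U(x)$ and $U(1/x)$, where

$$
U(x)=\begin{cases}x-x^{-1}-2\log x,&x\ge1,\\0,&0<x\le1.\end{cases}
$$

For the last pair, the derivatives are $[1-1/x]_+^2$ and $-[1/x-1]_+^2$. Both are $C^1$ and nondecreasing. The corresponding functions $w$ are $[\pm2\sinh u]_+$, so $w''-w$ is a point mass of weight $2$ at the origin. The formula for $U'$ also gives

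$$
0\le U(x)\le[x-1]_+ . \tag{4}
$$

**Lemma A.2.** *Let $D$ be positive definite, let $R$ be Hermitian with $R^2=I$, and let $f$ be admissible. For $\theta\ge0$,*

$$
\operatorname{Tr}f\big(e^{\theta R/2}De^{\theta R/2}\big)\le\operatorname{Tr}\Big[\frac{I+R}2f(e^\theta D)\Big]+\operatorname{Tr}\Big[\frac{I-R}2f(e^{-\theta}D)\Big].
$$

*Proof.* We first show that, for $u>u'$,

$$
\int_{u'}^uw\le\tanh\Big(\frac{u-u'}2\Big)\big(w(u)+w(u')\big). \tag{5}
$$

Let $w_0$ solve $w_0''=w_0$ and agree with $w$ at $u'$ and $u$. On any maximal subinterval where $w-w_0$ is positive, this difference is convex and vanishes at both ends. That is impossible, so $w\le w_0$ on $[u',u]$. Now $w_0$ is a combination of $\cosh$ and $\sinh$ centered at the midpoint, and both satisfy (5) with equality. This proves (5).

Next, define

$$
H(\theta,\xi)=e^\xi e^{\theta R/2}De^{\theta R/2},\qquad v(\theta,\xi)=\operatorname{Tr}f(H),\qquad g(x)=xf'(x).
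$$

Since $\partial_\xi H=H$ and $\partial_\theta H=(RH+HR)/2$, we have

$$
v_\xi=\operatorname{Tr}g(H),\qquad v_\theta=\operatorname{Tr}[R\,g(H)].
$$

The function $g$ is $C^1$. Hence $v$ is $C^2$, and the derivative of $g(H)$ is given by divided differences (Bhatia, 1997, Section V.3). In an eigenbasis of $H$ with eigenvalues $h_i=e^{u_i}$,

$$
v_{\xi\xi}=\sum_iw(u_i),\qquad 
v_{\theta\theta}=\sum_{i,j}|R_{ij}|^2\,\frac{h_i+h_j}{2}\cdot\frac{g(h_i)-g(h_j)}{h_i-h_j}.
$$

When $h_i=h_j$, the coefficient of $|R_{ij}|^2$ is $h_ig'(h_i)=w(u_i)$. Otherwise it is $\frac12\coth\big(\frac{u_i-u_j}2\big)\int_{u_j}^{u_i}w$. By (5), it is always at most $(w(u_i)+w(u_j))/2$. The matrix $(|R_{ij}|^2)$ is doubly stochastic because $R$ is unitary. Therefore

$$
v_{\theta\theta}\le v_{\xi\xi}.
$$

D'Alembert's formula for the wave equation reads

$$
v(\theta,0)=\frac{v(0,\theta)+v(0,-\theta)}2+\frac12\int_{-\theta}^\theta v_\theta(0,\xi)\,d\xi+\frac12\iint_{\Delta}(v_{\theta\theta}-v_{\xi\xi}),
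$$

where $\Delta=\{(\theta',\xi):0\le\theta'\le\theta,\ |\xi|\le\theta-\theta'\}$. The last term is nonpositive. Also $v_\theta(0,\xi)=\frac{d}{d\xi}\operatorname{Tr}[Rf(e^\xi D)]$, so the first two terms add up to the stated bound. ∎

Let $\Psi_\lambda$ be the phase-damping channel, which multiplies the off-diagonal entries of a $2\times2$ matrix by $\lambda$.

**Lemma A.3** (King, 2002, Lemma 4)**.** *Let $\Phi_1$ be a unital qubit channel with Bloch factor $\lambda$, and let $r$ be a qubit state. Then $\Phi_1$ is a finite convex combination of channels*

$$
X\mapsto W_i\,\Psi_\lambda(V_iXV_i^*)\,W_i^*,
$$

*where $V_i,W_i$ are unitary and both diagonal entries of each $V_irV_i^*$ equal $1/2$.*

King states this for channels in standard form. Every unital qubit channel is brought to that form by unitary conjugations at its input and output.

**Lemma A.4 (Spectral Comparison).** *Let all $\lambda_j<1$. For every $n$-qubit state $\rho$, the output $\Phi(\rho)$ is positive definite, and every admissible $f$ satisfies*

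$$
\operatorname{Tr}f(\Phi(\rho))\le\sum_zf(P(z)).
$$

*Proof.* We use induction on $n$, with the case $n=0$ trivial. Write $\lambda=\lambda_1$ and $\Omega=\Phi_2\otimes\cdots\otimes\Phi_n$. Apply Lemma A.3 with $r$ equal to the first marginal of $\rho$. The functional $\operatorname{Tr}f$ is convex and unitarily invariant. It therefore suffices to prove both claims for

$$
Y=(\Psi_\lambda\otimes\Omega)(\rho'),
$$

where $\rho'$ is a state whose two diagonal blocks each have trace $1/2$.

The positive semidefinite matrix $(\mathrm{id}\otimes\Omega)(\rho')$ has diagonal blocks $\omega_0/2$ and $\omega_1/2$. Each $\omega_l$ is the output of $\Omega$ on a state, so it is positive definite by induction. By positivity, the upper right block is $\frac12\omega_0^{1/2}C\omega_1^{1/2}$ for a contraction $C$. Thus

$$
Y=D^{1/2}(I+\lambda R)D^{1/2},\qquad 
D=\frac12\begin{pmatrix}\omega_0&0\\0&\omega_1\end{pmatrix},\qquad 
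R=\begin{pmatrix}0&C\\C^*&0\end{pmatrix}.
$$

In particular, $Y\ge(1-\lambda)D>0$.

Every square contraction is a convex combination of unitaries. By convexity we may therefore assume that $C$ is unitary, so that $R^2=I$. With $\lambda=\tanh\theta$, we have $I+\lambda R=\sqrt{1-\lambda^2}\,e^{\theta R}$. Hence $Y$ has the same spectrum as

$$
e^{\theta R/2}\big(\sqrt{1-\lambda^2}\,D\big)e^{\theta R/2}.
$$

Apply Lemma A.2. The traces containing $R$ vanish, since functions of $D$ are block diagonal. Using $\sqrt{1-\lambda^2}\,e^{\pm\theta}=1\pm\lambda$, we obtain

$$
\operatorname{Tr}f(Y)\le\tfrac12\operatorname{Tr}F(\omega_0)+\tfrac12\operatorname{Tr}F(\omega_1),\qquad 
F(x)=f\Big(\frac{1+\lambda}2x\Big)+f\Big(\frac{1-\lambda}2x\Big).
$$

The function $F$ is admissible. The induction hypothesis for $\Omega$ now gives $\operatorname{Tr}F(\omega_l)\le\sum_zf(P(z))$ for $l=0,1$. ∎

The last ingredient is a pair of scalar inequalities.

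**Lemma A.5.** *Let $p>1$ and $S=k_ps_p$. There are $\kappa_1,\kappa_2>0$ with $\kappa_1+\kappa_2=k_p$, and a number $\tau\le S$, such that for all $x,y>0$,*

$$
x-\tau\le\kappa_1U(x),\qquad \tau-Sy\le\kappa_2U(1/y).
$$

*Proof.* Put $m_1=\log p-1+1/p$ and $m_2=p-1-\log p$. Both are positive, and

$$
k_p=\frac p{m_2},\qquad s_p=pm_1,\qquad m_1+m_2=\frac{(p-1)^2}p .
$$

The tangent lines of the convex functions $U(x)$ at $x=p$ and $U(1/y)$ at $y=1/p$ give

$$
U(x)\ge\frac{(p-1)^2}{p^2}\,x-2m_1,\qquad U(1/y)\ge2m_2-(p-1)^2y .
$$

Set

$$
\kappa_1=\frac{p^2}{(p-1)^2},\qquad \kappa_2=\frac{\kappa_1m_1}{m_2},\qquad \tau=2m_1\kappa_1=2m_2\kappa_2 .
$$

Then $\kappa_1+\kappa_2=p/m_2=k_p$ and $\kappa_2(p-1)^2=p^2m_1/m_2=S$, which gives both inequalities. Finally, $m_2=\int_1^p(1-1/x)\,dx\le(p-1)^2/2$, so $\tau\le S$. ∎

**Proof of Theorem 1.** Put

$$
a=(1-\eta)\delta,\qquad b=(1-\eta)\beta,\qquad \zeta=\eta(e^\varepsilon-1)/d .
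$$

For states $\rho,\sigma$, the operator in Lemma A.1 is

$$
G=\delta\mathcal N(\rho)-\beta\mathcal N(\sigma)=a\Phi(\rho)-b\Phi(\sigma)-\zeta I . \tag{6}
$$

*Lower bound.* For each $j$, choose a unit Bloch vector whose image under $\Phi_j$ has length $\lambda_j$. Let $\rho$ be the product of these pure states, and let $\sigma$ be the product of their antipodes. In a common eigenbasis, $\Phi(\rho)$ and $\Phi(\sigma)$ have eigenvalues $P(z)$ and $\bar P(z)$. Hence $\operatorname{Tr}G_+=B(1,1)$.

*Upper bound.* Fix $\rho,\sigma$ and $p>1$. We show that $\operatorname{Tr}G_+\le B(k_p,s_p)$. Both sides are continuous in the channels, so we may assume that all $\lambda_j<1$. Then the constant $c$ in (3) is positive. The case $a=0$ is trivial, so assume $b\ge a>0$.

With $S=k_ps_p$, let $t>0$ be the solution of

$$
aSt=\frac{bc^2}{t}+\zeta . \tag{7}
$$

Put $\vartheta=bc^2/(aSt^2)\in(0,1]$, so that $\zeta=(1-\vartheta)aSt$. Define

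$$
X=\Phi(\rho)/t,\qquad Y=t\,\Phi(\sigma)/c^2 .
$$

We apply Lemma A.5 to $X$ and to $Y$ separately, so they need not commute:

$$
\begin{aligned}
G&=at\big[X-\vartheta SY-(1-\vartheta)SI\big]\\
&\le at\big[(X-\tau I)+\vartheta(\tau I-SY)\big]\\
&\le at\big[\kappa_1U(X)+\kappa_2U(Y^{-1})\big].
\end{aligned}
$$

The last operator is positive semidefinite, so its trace bounds $\operatorname{Tr}G_+$. The functions $x\mapsto U(x/t)$ and $y\mapsto U(c^2/(ty))$ are admissible. Lemma A.4 and (3) give

$$
\operatorname{Tr}U(X)\le\sum_zU\big(P(z)/t\big),\qquad 
\operatorname{Tr}U(Y^{-1})\le\sum_zU\big(\bar P(z)/t\big).
$$

The two sums are equal, because $\bar P$ is a permutation of $P$. With (4), we obtain

$$
\operatorname{Tr}G_+\le k_pa\,t\sum_zU\big(P(z)/t\big)\le\sum_zk_pa\,[P(z)-t]_+ .
$$

If $P(z)>t$, then $\bar P(z)<c^2/t$ by (3), and (7) yields

$$
k_pa\,(P(z)-t)=k_paP(z)-\frac{bc^2/t+\zeta}{s_p}\le k_paP(z)-\frac{b\bar P(z)+\zeta}{s_p}.
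$$

Summing over these $z$ gives $\operatorname{Tr}G_+\le B(k_p,s_p)$. Finally, $p=e$ gives $k_p=e/(e-2)$ and $s_p=1$. ∎

### A.2 Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** For $\eta=0$,

$$
B(k,s)=k\delta\ \mathbb E\big[1-e^{h-L}\big]_+,\qquad h=\log(\beta/\delta)-\log(ks).
$$

The expectation lies between $(1-1/n)\Pr[L>h+\log n]$ and $\Pr[L>h]$. Taking $p=e$ in Theorem 1 proves the first claim.

For the second, $L$ is a sum of $n$ independent identically distributed variables, each with mean $\lambda\varepsilon_0$ and variance $\varepsilon_0^2(1-\lambda^2)$. Take $p=n$, so that $k_p\to1$ and $\log(k_ps_p)=O(\log n)$. By the central limit theorem, $B(1,1)/\delta$ and $B(k_p,s_p)/\delta$ both converge to $\Pr[Z>r]$. ∎

**Proof of Proposition 3.** The Bloch matrix is $\operatorname{diag}(\frac12,0,\frac12)$, and $\beta=\delta$. Thus $B(1,1)=\delta(\frac9{16}-\frac1{16})=\delta/2$.

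For $0\le\theta\le\pi/2$, the operator

$$
\tfrac12\cos\theta\,(Z\otimes I+I\otimes Z)+\tfrac12\sin\theta\,(X\otimes X-Y\otimes Y)
$$

has eigenvalues $1,-1,0,0$, so it is a difference of two pure states. Its image under $\Phi$ is

$$
\tfrac14\cos\theta\,(Z\otimes I+I\otimes Z)+\tfrac18\sin\theta\,X\otimes X .
$$

The image has an eigenvalue at least $\frac12\cos\theta$ on the span of $|00\rangle,|11\rangle$. It has the eigenvalue $\frac18\sin\theta$ on the span of $|01\rangle,|10\rangle$. The maximum of $\frac12\cos\theta+\frac18\sin\theta$ is $\sqrt{17}/8$, and Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 4

(a) Apply Lemma A.4 to $x^m$ and let $m\to\pm\infty$. Every state then satisfies

$$
\bar P(0^n)\,I\le\Phi(\rho)\le P(0^n)\,I .
$$

Hence the operator (6) is at most $(aP(0^n)-b\bar P(0^n)-\zeta)I$. This number is an eigenvalue of $G$ for the product states in the lower bound of Theorem 1. So $\delta^\star=0$ exactly when it is nonpositive. Multiplying by $d$ gives the stated condition.

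(b) Let $\rho,\sigma$ be the averaged encoded states on the two inputs. The two output distributions arise from one POVM applied to $\Phi(\rho)$ and $\Phi(\sigma)$. Their Rényi divergence is therefore at most

$$
\frac1{\alpha-1}\log\operatorname{Tr}\big[\Phi(\rho)^\alpha\Phi(\sigma)^{1-\alpha}\big].
$$

This standard bound follows from data processing for the sandwiched Rényi divergence (Beigi, 2013) and the Araki–Lieb–Thirring inequality. Put $m=2\alpha-1>1$. Hölder's inequality, Lemma A.4 and (3) give

$$
\begin{aligned}
\operatorname{Tr}\big[\Phi(\rho)^\alpha\Phi(\sigma)^{1-\alpha}\big]
&\le\big(\operatorname{Tr}\Phi(\rho)^m\big)^{\alpha/m}\big(\operatorname{Tr}\Phi(\sigma)^{-m}\big)^{(\alpha-1)/m}\\
&\le c^{-2(\alpha-1)}\sum_zP(z)^m=\sum_zP(z)^\alpha\bar P(z)^{1-\alpha}.
\end{aligned}
$$

For equality when $\eta=0$, let $A$ release a bit unchanged. Encode it with the two product states from Theorem 1, and measure in the common eigenbasis of their outputs. ∎

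### A.4 Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We first recall why $A$ is $(\varepsilon',\theta)$-DP (Kairouz et al., 2015). This is trivial for $\varepsilon=0$. Otherwise, let $u,u'$ be the probabilities of an event on adjacent inputs. Applying DP to the event and its complement gives

$$
u-e^\varepsilon u'\le\delta,\qquad e^\varepsilon u-u'\le e^\varepsilon-1+\delta .
$$

Adding these with the nonnegative weights $\frac{e^{\varepsilon+\varepsilon'}-1}{e^{2\varepsilon}-1}$ and $\frac{e^\varepsilon-e^{\varepsilon'}}{e^{2\varepsilon}-1}$ gives $u-e^{\varepsilon'}u'\le\theta$.

For a nonempty set $S$ of labels, $M=\sum_{k\in S}E_k$ satisfies $\operatorname{Tr}M/d\ge\varphi$. By post-processing,

$$
\Pr[S\mid x]-e^{\varepsilon'}\Pr[S\mid x']\le(1-\eta)\theta-\eta(e^{\varepsilon'}-1)\varphi .
$$

The bound with $1/d$ in place of $\varphi$ is (1) applied at $(\varepsilon',\theta)$.

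For tightness, let $A$ release a bit correctly with probability $u=(e^\varepsilon+\delta)/(e^\varepsilon+1)$. This mechanism is $(\varepsilon,\delta)$-DP, and $u-e^{\varepsilon'}(1-u)=\theta$. Let $E_k$ be a projector of least trace, and note that $\varphi\ge1/d$. Encode the two outputs as unit vectors in the range and in the kernel of $E_k$. The event $\{k\}$ gives equality in the last display. ∎

**Proof of Theorem 6.** Put $\gamma=\beta/\delta\ge1$. The lower bound of Theorem 1 and (3) give

$$
1-\delta^\star/\delta\le\sum_z\min\{P(z),\gamma\bar P(z)\}\le\sqrt\gamma\,dc=\sqrt\gamma\,(1-\lambda^2)^{n/2}.
$$

For the other direction, we show that most eigenvalues of any output $\omega=\Phi(\rho)$ are not much smaller than $c$. Let $\mathcal E_j$ replace qubit $j$ by $I/2$. We can write $\omega=\lambda X+(1-\lambda)\mathcal E_j(X)$ with $X\ge0$, and then $\mathcal E_j(\omega)=\mathcal E_j(X)$. Moreover, $\mathcal E_j(\omega)$ is the average of the four Pauli conjugates of $\omega$ on qubit $j$. Hence

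$$
(1-\lambda)\,\mathcal E_j(\omega)\le\omega\le4\,\mathcal E_j(\omega).
$$

Put $\ell=\log\frac4{1-\lambda}$. By operator monotonicity of the logarithm, $\log\omega$ is within $\ell/2$ in operator norm of an operator acting trivially on qubit $j$.

We now use the Poincaré argument of Montanaro and Osborne (2010). Expand $\log\omega=\sum_Qh_QQ$ in Pauli strings. Orthogonality gives $\sum_{Q:\,Q_j\ne I}h_Q^2\le\ell^2/4$ for each $j$. A uniformly chosen eigenvalue of $\log\omega$ therefore has variance

$$
\sum_{Q\ne I}h_Q^2\le n\ell^2/4 .
$$

Its mean is at least $\log c$, by Lemma A.4 with $f=-\log$. By Chebyshev's inequality, at most $d/4$ eigenvalues of $\omega$ lie below $t=c\,e^{-\ell\sqrt n}$. It follows that

$$
\operatorname{Tr}[M\omega]\ge t\,(\operatorname{Tr}M-d/4)\qquad\text{for all }0\le M\le I .
$$

Apply this to $I-M$ and to $M$. Lemma A.1 and $\gamma\ge1$ give

$$
1-\frac{\delta^\star}{\delta}=\min_{\rho,\sigma,M}\Big(\operatorname{Tr}[(I-M)\Phi(\rho)]+\gamma\operatorname{Tr}[M\Phi(\sigma)]\Big)\ge\frac{td}2=\frac12\,e^{-\ell\sqrt n}(1-\lambda^2)^{n/2},
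$$

which is the claimed lower bound. ∎
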